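# Identifying Support Vectors from a Low-Rank Kernel: A Nearly Tight Error Bound Under Random Margin Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fine and Scheinberg (2001) bounded the change in the SVM objective caused by a low-rank kernel approximation, and asked how small the error must be for the approximate problem to reveal the true support vectors. We first show that no useful bound exists for the problem as posed. For $n$ random points on two concentric circles with the Gaussian kernel, basic solutions of the approximate problem miss support vectors even at trace error $e^{-\Omega(n)}$. We then draw the margin targets independently and uniformly from $[1-\sigma,1]$, which changes the optimal value by a relative amount of at most $2\sigma$. Suppose that the kernel has diagonal at most one, the penalty is $c\ge\sigma$, and the approximation has rank $k$, has a positive semidefinite residual, is independent of the targets, and yields at most $l$ support vectors. Up to logarithmic factors, a trace error of

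$$\epsilon_*=\frac{(\sigma/c)^{3/2}}{n\,l^{1/2}\,k^{1/4}}$$

then suffices with probability $0.99$. Finally, we construct training sets on which incomplete Cholesky factorization fails at a polylogarithmic multiple of $\epsilon_*$. Thus all five exponents are optimal in the range $c\ge16$, $\sigma\le k^{-1/2}$, $\ln^3(nc/\sigma)\le k\le l/3\le n/6$.

**Keywords:** Support Vector Machine, Active Set Identification, Incomplete Cholesky Factorization, Smoothed Analysis, Lower Bound

## 1. Introduction

Training a support vector machine on $n$ points becomes much cheaper when the kernel matrix has rank $k\ll n$. Fine and Scheinberg (2001) showed that an interior point iteration then costs $O(nk^2)$ operations, and they used incomplete Cholesky factorization with symmetric pivoting (ICF) to bring a general kernel matrix to this form. They proved that a residual of trace $\epsilon$ changes the optimal value by at most $c^2l\epsilon/2$, where $c$ is the penalty and $l$ is the number of support vectors of the approximate problem. They also proposed to recover the exact solution by retraining on those support vectors with the true kernel, and left open the accuracy that this requires.

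We answer this question through three results.

1. With the usual unit margin targets, even an exponentially small error can be too large. This happens on a textbook data set.
2. If the targets receive a small uniform jitter of width $\sigma$, independent of the approximation, then an error slightly below $\epsilon_*$ suffices for every training set with a normalized kernel.
3. In the parameter range stated in the abstract, $\epsilon_*$ cannot be increased by more than a polylogarithmic factor, even for the linear kernel and the approximation computed by ICF.

Earlier work controls the decision function in the worst case. Cortes et al. (2010) bound its change by a fourth root of the kernel error. Hsieh et al. (2014) give a sufficient condition for discarding a point after a block diagonal approximation, but it deteriorates with the smallest eigenvalue of the kernel matrix. Safe screening (Ogawa et al., 2013) discards points correctly without promising to discard all non-support vectors.

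The bound of Fine and Scheinberg, combined with strong convexity, limits the movement of the margins to order $c\sqrt{l\epsilon}$. Requiring this to be less than the spacing $\sigma/n$ of the targets leads to $\epsilon\approx(\sigma/c)^2/(n^2l)$. Our tolerance is larger by a factor of about $n\sqrt{lc/\sigma}/k^{1/4}$. We know of no earlier matching upper and lower bounds for this problem.

Section 2 treats unit targets. Section 3 derives the bound for random targets, and Section 4 gives the matching example. Section 5 contains concluding remarks.

### 1.1 Notation

The training points $v_i$ have labels $a_i=\pm1$, and both labels occur. We put $Q_{ij}=a_ia_jK(v_i,v_j)$ and assume $Q_{ii}\le1$. For a vector $q$ of *targets*, the training problem is

$$P(Q,q):\qquad \min\ \tfrac12x^TQx-q^Tx\quad\text{over}\quad \mathcal X=\{x: a^Tx=0,\ 0\le x\le c\}.$$

The usual SVM has $q=e$, the vector of ones. Support vectors are the points with $x_i>0$. The *pattern* of $x$ records which coordinates equal $0$ and which equal $c$. A feasible $x$ is optimal exactly when, for some bias $b$, the margins $\gamma=Qx+ab$ satisfy

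$$\gamma_i>q_i\Rightarrow x_i=0,\qquad \gamma_i<q_i\Rightarrow x_i=c. \tag{1}$$

An approximation is a matrix $\tilde Q=VV^T$, where $V$ has rows $u_i^T$ with $u_i\in\mathbf R^k$, such that $\Delta Q=Q-\tilde Q$ is positive semidefinite. In the approximate problem $P(\tilde Q,q)$ we write $w=V^Tx$, so that $\gamma_i=u_i^Tw+a_ib$. A pair $(w,b)$ that certifies one optimal $x$ through (1) certifies all of them. Comparing optimality conditions gives

$$x\text{ solves }P(Q,q)\iff x\text{ solves }P(\tilde Q,\,q-\Delta Qx). \tag{2}$$

We say that $\tilde Q$ *identifies the active set* if both problems have unique solutions and these have the same pattern. Retraining on the support vectors of the approximate problem then gives the exact solution.

ICF repeatedly selects the feature vector farthest from the span of those already selected. With tolerance $\epsilon$, it stops once the squared distances sum to at most $\epsilon$, and returns the Gram matrix of the projections. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants.

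## 2. Unit Targets

Take $n/2$ independent uniform points on the circle $|v|=1$ with label $+1$, and $n/2$ on $|v|=2$ with label $-1$. Let $K(v,v')=e^{-|v-v'|^2/2}$ and $q=e$, and fix $c>0$. The feature map has coordinates $\phi_\alpha(v)=e^{-|v|^2/2}v^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. For $|v|\le2$,

$$\sum_{\deg\alpha>j}\phi_\alpha(v)^2\le 4^{j+1}/(j+1)!. \tag{3}$$

Let $\bar\phi_1,\bar\phi_2$ be the averages of $\phi$ over the two circles. Put $A=2/|\bar\phi_1-\bar\phi_2|^2$ and $w^\circ=A(\bar\phi_1-\bar\phi_2)$. By rotational symmetry, $w^\circ$ with a suitable bias gives every point margin one. Hence, with $w(x)=\sum_i x_ia_i\phi(v_i)$, the objective on $\mathcal X$ equals

$$\tfrac12|w(x)-w^\circ|^2-\tfrac12|w^\circ|^2 .$$

We first find a very good feasible point, by the quadrature argument of Mhaskar et al. (2001). Let $\omega_i$ be the normalized length of the arc from $v_i$ to the next point on its circle. With probability tending to one, $2\pi D\omega_i\le1/2$ for all $i$, where $D=\lfloor\kappa n/\ln n\rfloor$ and $\kappa>0$ is a small constant.

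For a trigonometric polynomial $f$ of degree at most $D$ on one circle, Bernstein's inequality $\int|f'|\le D\int|f|$ gives $\sum_i\int_{\text{arc }i}|f-f(v_i)|\le\frac12\int|f|$. Therefore

$$\Big|\int f-\sum_i\omega_if(v_i)\Big|\le\tfrac12\int|f|\le\sum_i\omega_i|f(v_i)| .$$

By the Hahn–Banach theorem, there are weights in $[0,2\omega_i]$ that integrate every such $f$ exactly. Multiplied by $A$, they form a feasible $x$ for large $n$. The vectors $w(x)$ and $w^\circ$ agree up to degree $D$, so by (3),

$$|w(x)-w^\circ|^2\le e^{-D\ln D+O(D)}.$$

Next let $x$ be any feasible point with $l$ support vectors. Consider $f(v)=(4-|v|^2)\prod_i|v-v_i|^2$, where the product is over the support vectors on the inner circle. This polynomial has degree at most $2l+2$, and its coefficients have absolute sum at most $6^{l+1}$. Thus $e^{-|v|^2/2}f(v)=\langle g,\phi(v)\rangle$ with $|g|^2\le36^{l+1}(2l+2)!$.

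We have $\langle g,w(x)\rangle=0$. Also $\langle g,w^\circ\rangle\ge3Ae^{-1/2}$, because a monic complex polynomial has mean square at least one on the unit circle. It follows that $|w(x)-w^\circ|^2\ge 9A^2/(e|g|^2)$. Comparing the two bounds, every optimal solution has at least $D/3$ support vectors when $n$ is large.

Now run ICF for $k$ steps. On the two circles, the features of degree at most $j$ span a space of dimension at most $4j+2$. By (3), the $i$-th eigenvalue of $Q$ is therefore at most $ne^{-(i/4)\ln i+O(i)}$. The pivots are nonincreasing, and their product is a principal minor, which is at most the product of the $k$ largest eigenvalues (compare Gilles, 2026). Hence

$$\operatorname{tr}\Delta Q\le n^2e^{-(k/8)\ln k+O(k)}. \tag{4}$$

For $k=\lfloor D/4\rfloor$ this is $e^{-\Omega(n)}$, so the optimal value of the approximate problem is bounded below by a constant. An optimal $\tilde x$ cannot be improved by scaling it down. Hence $\tilde x^T\tilde Q\tilde x\le e^T\tilde x$, and so $e^T\tilde x=O(1)$.

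The optimal set is cut out of the box by $k+2$ equations, which fix $V^Tx$, $a^Tx$ and $e^Tx$. Each of its vertices, which we call the *basic* solutions, therefore has at most $k+2$ coordinates in $(0,c)$ and $O(1)$ coordinates equal to $c$. The total is less than $D/3$. We have proved the following.

**Theorem 1** *For this data set, with probability tending to one, $\lfloor D/4\rfloor=\Theta(n/\ln n)$ steps of ICF give trace error $e^{-\Omega(n)}$, and yet no solution of $P(Q,e)$ is supported on the support vectors of any basic solution of $P(\tilde Q,e)$.*

## 3. Random Targets

From now on $q$ is uniform on $[1-\sigma,1]^n$, where $0<\sigma\le\min(1,c)$, and $Q,\tilde Q$ are fixed before $q$ is drawn. This changes the problem very little. If $-F(q)$ is the optimal value, then testing $(1-\sigma)$ times a solution for $q=e$ gives $(1-\sigma)^2F(e)\le F(q)\le F(e)$.

Random perturbations were used to isolate optimal solutions by Beier and Vöcking (2006), and to analyze the termination of linear programming algorithms by Spielman and Teng (2003). We borrow from this work the idea of exposing one random coordinate last. The main additional step is a sharp bound on the average sensitivity of $w$ to the targets.

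### 3.1 Cells and walls

For a face $G$ of $\mathcal X$ with normal cone $N_G$, consider the polyhedron $\tilde QG+N_G$. These polyhedra cover $\mathbf R^n$, and so do the full-dimensional ones, which we call *cells*.

If $q$ is interior to the cell of $G$, then some solution $x$ of $P(\tilde Q,q)$ lies in the relative interior of $G$, with $q-\tilde Qx$ in the relative interior of $N_G$. All solutions share $\tilde Qx$, so all lie in $G$. Full dimension forces $\tilde Q$ to be injective on the direction space of $G$. Thus, in the interior of a cell, the solution is unique and has a fixed pattern. Different cells have different patterns and disjoint interiors.

If the columns of $W$ form a basis of that direction space, the Jacobian of $x(q)$ is $H=W(W^T\tilde QW)^{-1}W^T$, with $H=0$ for a vertex. Since $H\tilde QH=H$, the derivative of $w$ in a direction $h$ satisfies

$$|\partial_hw|^2=h^THh. \tag{5}$$

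Moreover, $x$ and $H$ are the gradient and Hessian of the convex function $\Phi(q)=\max_{x\in\mathcal X}(q^Tx-\frac12x^T\tilde Qx)$. The map $x$ may jump between cells. The map $w$ is continuous, because optimality gives $|w-w'|^2\le(q-q')^T(x-x')$.

All of this also holds for the *restricted problem* $(i,\beta)$, in which we impose $x_i=\beta\in\{0,c\}$. Its solution does not depend on $q_i$, and its pairs $(w,b)$ are the minimizers of

$$\tfrac12|w|^2-\beta\gamma_i+c\sum_{j\ne i}(q_j-\gamma_j)_+ . \tag{6}$$

As a function of $b$, expression (6) has a slope that starts at a fixed multiple of $c$ and increases by $c$ at each number $a_j(q_j-u_j^Tw)$, $j\ne i$. Each endpoint of the interval of optimal biases is therefore either always infinite or an order statistic of these numbers, of a fixed rank.

By (1), the unrestricted problem has a solution with $x_i=0$ exactly when $q_i\le u_i^Tw+a_ib$ for some optimal pair of problem $(i,0)$. For $x_i=c$ the inequality is reversed and the problem is $(i,c)$. So the boundary of the set of targets admitting $x_i=\beta$, if nonempty, is the graph $q_i=g_{i\beta}(q_{-i})$ of a continuous piecewise affine function. On each piece,

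$$g_{i\beta}=u_i^Tw+a_ia_j(q_j-u_j^Tw)\quad\text{for some }j\ne i, \tag{7}$$

where $w$ belongs to the restricted problem. We call these graphs *walls*. Every boundary point of a cell also belongs to a cell with another pattern, and hence lies on a wall.

### 3.2 Average sensitivity

Fix a restricted problem $(i,\beta)$ and a vector $h$. We will show that

$$\mathbf E\,h^THh\le C\,(c/\sigma)\sqrt k\,(\ln n)^{5/2}|h|^2. \tag{8}$$

We combine integration by parts, as used for smoothed maxima by Abernethy et al. (2014), with a localization argument of the kind used in learning theory (Bartlett et al., 2005). Row $i$ of $H$ is zero, so we ignore that coordinate.

**Decomposition.** Subdivide $[1-\sigma,1]$ at the relative positions $2^{-r}$ and $1-2^{-r}$, for $1\le r\le\lceil\log_2n\rceil$. The piecewise linear hat functions $\omega$ of this subdivision sum to one, and there are $O(\ln n)$ of them. For each, let $Z$ be the vector with entries $Z_j=h_j\omega(q_j)$. These vectors sum to $h$. Since $H$ is positive semidefinite, Minkowski's inequality reduces (8) to

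$$\mathbf E\,Z^THZ\le C(c/\sigma)\sqrt{k\ln n}\,|h|^2. \tag{9}$$

Let the interval $J$ be the support of $\omega$, and put $S=\{j:q_j\in J\}$. Condition on $S$ and on the targets outside $S$. The remaining targets are independent and uniform on $J$.

For the two end hats, $|J|\le\sigma/n$. Each $x_j$ is nondecreasing in $q_j$ and lies in $[0,c]$, so the conditional mean of $H_{jj}$ is at most $c/|J|$ for $j\in S$. We also have

$$Z^THZ\le|S|\sum_{j\in S}h_j^2H_{jj},\qquad \mathbf E\big[|S|\mathbf 1_{j\in S}\big]\le2|J|/\sigma .$$

This proves (9) for the end hats.

For any other hat, rescale $J$ and the range of the multipliers to $[0,1]$. Then $\omega(0)=\omega(1)=0$ and $|\omega'|\le3$. Objective (6) becomes $\Psi+\sum_{j\in S}(q_j-\gamma_j)_+$, where $\Psi$ is a fixed convex function and the $\gamma_j$ are affine functions of $(w,b)\in\mathbf R^{k+1}$. Until we undo the scaling, expectations are conditional and indices range over $S$.

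**The margins concentrate.** Let $\mu_j$ be $\gamma_j$ clipped to $[0,1]$, and let $\ell(\gamma)=\mathbf E(q_j-\gamma)_+$ for fixed $\gamma$. Then

$$(q_j-\gamma_j)_+=\ell(\gamma_j)+\psi(q_j,\mu_j),\qquad \psi(q,\mu)=(q-\mu)_+-\tfrac12(1-\mu)^2 .$$

For fixed $\mu$ the function $\psi$ has mean zero, and it is 1-Lipschitz in $\mu$.

The averaged objective $\Psi+\sum_j\ell(\gamma_j)$ is piecewise quadratic on finitely many polyhedra and bounded below. It therefore has a minimizer, whose clipped margins we denote by $\mu^0$. The derivative $\ell'(\gamma_j)=\mu_j-1$ is nondecreasing and 1-Lipschitz. Thus $\ell(\gamma_j)$ exceeds its tangent at that minimizer by at least $\frac12(\mu_j-\mu_j^0)^2$, and the averaged objective exceeds its minimum by at least $\frac12|\mu-\mu^0|^2$. At a minimizer of the random objective, it follows that

$$\tfrac12|\mu-\mu^0|^2\le\sum_j\big[\psi(q_j,\mu_j^0)-\psi(q_j,\mu_j)\big]. \tag{10}$$

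Round each $\mu_j$ down to a multiple $\hat\mu_j$ of $1/n$. The result is determined by the position of $(w,b)$ relative to at most $n^2$ hyperplanes, so it takes at most $n^{Ck}$ values. Let $\Lambda$ be a sufficiently large constant times $\sqrt{k\ln n}$, and put $\Omega(\mu)=\int_\mu^1\omega$. With probability at least $1-1/n$, every possible $\hat\mu$ satisfies

$$\Big|\sum_j\big[\psi(q_j,\mu_j^0)-\psi(q_j,\hat\mu_j)\big]\Big|\le\Lambda|\hat\mu-\mu^0|,$$

$$\Big|\sum_jh_j\big[\omega(q_j)\mathbf 1_{q_j>\hat\mu_j}-\Omega(\hat\mu_j)\big]\Big|\le\Lambda|h_S|,$$

$$\#\{j:\hat\mu_j\le q_j\le\hat\mu_j+1/n\}\le\Lambda^2 .$$

Indeed, for fixed $\hat\mu$, Hoeffding's inequality bounds the failure probability of each of the first two by $2e^{-2\Lambda^2}$. The third fails with probability at most $1/\lceil\Lambda^2\rceil!$. A union bound gives the claim.

The first inequality and (10) give $\frac12|\mu-\mu^0|^2\le\Lambda(|\mu-\mu^0|+1)+1$, so $|\hat\mu-\mu^0|\le C\Lambda$. By (1) and the third inequality, $x_j=\mathbf 1_{q_j>\hat\mu_j}$ for all but $\Lambda^2$ indices. The second inequality and Cauchy–Schwarz then give

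$$\Big|Z^Tx-\sum_jh_j\Omega(\mu_j^0)\Big|\le C\Lambda|h_S| .$$

The left side never exceeds $\sqrt n\,|h_S|$. Hence $Z^Tx$ has standard deviation at most $C\Lambda|h_S|$.

**Integration by parts.** Since $Z_j$ vanishes at $q_j=0$ and $q_j=1$,

$$\mathbf E\,Z^THZ\le-\mathbf E\big[(\operatorname{div}Z)\,Z^Tx\big]-\sum_jh_j^2\,\mathbf E\big[\omega(q_j)\omega'(q_j)x_j\big].$$

For a mollification of $\Phi$ this is an identity. The inequality follows in the limit, by Fatou's lemma on the left and bounded convergence on the right.

The variable $\operatorname{div}Z=\sum_jh_j\omega'(q_j)$ has mean zero and variance at most $9|h_S|^2$. So the right side is at most $C\Lambda|h_S|^2$. Undoing the scaling multiplies this by $c/|J|$, and the unconditional mean of $|h_S|^2$ is at most $|h|^2|J|/\sigma$. This proves (9), and with it (8).

### 3.3 Bound on the probability of failure

Let $\operatorname{tr}\Delta Q\le\epsilon$. Put $M=c^2l\epsilon\,\Delta Q$ and $\mathcal E=\{M^{1/2}y:|y|\le1\}$. Suppose that $q+\mathcal E$ lies in the interior of a cell whose pattern has at most $l$ support vectors. Let $\hat x$ be a result of retraining on those points with the true kernel.

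Since $\hat x^T\Delta Q\hat x\le c^2l\epsilon$, the vector $q'=q-\Delta Q\hat x$ is interior to the same cell. By (2), $\hat x$ is optimal for $P(\tilde Q,q')$ among vectors supported on those points. The unique solution of $P(\tilde Q,q')$ is such a vector, so it equals $\hat x$. By (2) again, $\hat x$ solves $P(Q,q)$.

Any other solution has the same $Qx$, hence the same $\Delta Qx$, and so equals $\hat x$ by (2). Thus the active set is identified.

It remains to bound the probability that $q+\mathcal E$ leaves the interior of the cell containing $q$. Let $R$ be the intersection of a cell with the cube of targets. Assume first that $M$ is nonsingular, and measure distance in the norm with unit ball $\mathcal E$.

A point of $R$ within distance one of the boundary lies on the normal, in this norm, to a facet containing its nearest boundary point. Such points are covered by prisms over the facets. The prism over a facet with Euclidean unit normal $\nu$ has volume $\sqrt{\nu^TM\nu}$ times the area of the facet. For singular $M$, the same volume bound follows by using $M+\eta I$ and letting $\eta\to0$.

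Every facet lies on the boundary of the cube or on the walls, and almost every point of a wall belongs to at most two facets. Parametrizing each wall by $q_{-i}$, we find that the probability is at most

$$\frac2\sigma\Big[\sum_i\sqrt{M_{ii}}+\sum_{i,\beta}\mathbf E\sqrt{\nu_{i\beta}^TM\nu_{i\beta}}\Big],\qquad \nu_{i\beta}=e_i-\nabla g_{i\beta}, \tag{11}$$

where $e_i$ is the $i$-th coordinate vector.

Since all $|u_j|\le1$, equations (5) and (7) give $|\nu_{i\beta}^Th|\le2|h|+2\sqrt{h^THh}$. Write $\Delta Q$ as a sum of terms $hh^T$ with $\sum|h|^2\le\epsilon$, and apply (8) to each. As $c\ge\sigma$, we obtain

$$\mathbf E\,\nu_{i\beta}^TM\nu_{i\beta}\le Cc^2l\epsilon^2(c/\sigma)\sqrt k\,(\ln n)^{5/2}.$$

Also $M_{ii}\le c^2l\epsilon^2$. Substituting in (11) yields the following theorem.

**Theorem 2** *Let $Q_{ii}\le1$, let $\tilde Q$ and $Q-\tilde Q$ be positive semidefinite, and let $\operatorname{rank}\tilde Q\le k$ and $\operatorname{tr}(Q-\tilde Q)\le\epsilon$, with $k\ge1$. Draw $q$ uniformly from $[1-\sigma,1]^n$, independently of both matrices, where $0<\sigma\le\min(1,c)$. For every $l\ge1$, the probability that the approximate problem has at most $l$ support vectors and fails to identify the active set is at most*

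$$C(\ln n)^{5/4}\,n\,l^{1/2}k^{1/4}(c/\sigma)^{3/2}\,\epsilon=C(\ln n)^{5/4}\,\epsilon/\epsilon_* .$$

One may always take $l=n$. On the two circles of Section 2, with $\sigma=1/n$, Theorem 2 and (4) show that $O(\ln n/\ln\ln n)$ steps of ICF identify the active set of the jittered problem with probability tending to one.

## 4. A Matching Example

Put $L=\ln(nc/\sigma)$, and assume

$$c\ge16,\qquad \sigma\le k^{-1/2},\qquad L^3\le k,\qquad 3k\le l\le n/2. \tag{12}$$

We construct a training set on which ICF fails at tolerance $\epsilon=L^4\epsilon_*$. Asymptotic notation refers to $n\to\infty$ and is uniform under (12).

The example has three working parts. *Ballast* points, whose multipliers equal $c$, turn the residual into a shift of the targets. *Drivers* amplify this shift into a movement of $w$. *Folds* ensure that any movement much larger than $\sigma/n$ changes the support vectors.

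Repeated folding is familiar from Ben-Tal and Nemirovski (2001), and Gärtner et al. (2012) used a related polytope to construct long SVM regularization paths. Here the folds must survive the noise in the targets, so we replicate each of them.

### 4.1 The training set

Set

$$t=\frac{k^{1/4}\sqrt{c\sigma}}{L^{5/4}},\qquad \rho=\frac{\sigma L^{3/2}}n,\qquad N=\Big\lfloor\frac n{15L}\Big\rfloor,\qquad B=2\lfloor l/4\rfloor .$$

Choose $m\equiv k\pmod 4$ with $4L\rho\le2^{-m}t<64L\rho$. The ratio $t/(L\rho)$ tends to infinity and is at most $(nc/\sigma)^{5/4}$, so $1\le m\le2L$. Put

$$p=k-m\ge k/2,\qquad \alpha=\frac{6\sigma}{t\sqrt p},\qquad \lambda_j=8(m+1-j)2^{-j}t .$$

Direct substitution, using (12), gives

$$Lt=o(\sqrt c),\quad \alpha=o(1),\quad Lt/\alpha=o(pc),\quad \epsilon kc=o(1),\quad \epsilon c\sqrt l=o(\sigma). \tag{13}$$

Since $4$ divides $p$, there are sign vectors $s,\bar a\in\mathbf R^p$ such that $e,s,\bar a$ are mutually orthogonal. Let $\Pi$ project onto their orthogonal complement. We work in the $k$-dimensional space of vectors

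$$w=(w_*,w_A,w_0,\dots,w_m,y),\qquad y\in\operatorname{range}\Pi,$$

and use the linear forms

$$\tau=w_*/\sqrt{pc/2},\qquad \eta=2w_A/\sqrt c,\qquad z_j=w_j-\lambda_j\tau .$$

Each point has a vector $u_i$, specified by the form $u_i^Tw$, and one further coordinate $h_i$.

| Points | Number | Label | $u_i^Tw$ | $h_i$ |
|---|---|---|---|---|
| driver $d$, $1\le d\le p$ | 1 each | $\bar a_d$ | $\tau+\alpha s_dz_0+y_d/4$ | $s_d\sqrt{\epsilon/(2p)}$ |
| anchor | $N$ | $+1$ | $\eta$ | 0 |
| fold $(j,\theta)$, $1\le j\le m$, $\theta=\pm1$ | $N$ each | $+1$ | $\eta+\frac12(z_j-\theta z_{j-1}+2^{-j}t\tau)$ | 0 |
| ballast | $B$ | half of each sign | $0$ | $\sqrt{\epsilon/(2B)}$ |
| shadow $d$, $1\le d\le p$ | at least 1 each | $+1$ | twice that of driver $d$ | 0 |

This requires $2p+B+(2m+1)N\le n$ points, and we add shadows to reach $n$. We take $v_i=a_i(u_i,h_i)\in\mathbf R^{k+1}$ with the linear kernel. Then $Q=VV^T+hh^T$ and $|h|^2=\epsilon$. By (13), all squared norms are at most $4/c+1/2+o(1)\le1$.

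### 4.2 The output of the factorization

Call a point *clean* if $h_i=0$. Suppose that the current span is a proper subspace of $\mathbf R^k\times\{0\}$. Let $r$ be the largest distance of a clean point from it, and let $w\in\mathbf R^k$ be a unit normal to it. Then $|u_i^Tw|\le r$ for every clean point.

The shadows give $|\tau|\le r$ and $|y|\le2r\sqrt p$. The anchors give $|\eta|\le r$. Sums and differences of opposite folds give $|z_j|\le(4+2^{-j}t)r$. Consequently

$$1=|w|^2\le Cr^2(pc+m+L^2t^2)\le Cr^2kc ,$$

and $r^2>2\epsilon$ by (13). So ICF does not stop.

The squared distance of a driver is at most $r^2/4+\epsilon<r^2$, by comparison with its shadow. That of a ballast point is at most $\epsilon$. Hence the next pivot is clean. By induction, however ties are broken, ICF performs exactly $k$ steps and returns $\tilde Q=VV^T$, with $\Delta Q=hh^T$.

### 4.3 Solving the shifted problems

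Let $q_A$ and $q_{j\theta}$ be the largest targets in the anchor group and the fold groups. Let $q_D$ be the vector of driver targets. Consider the event

$$q_A\ge1-\rho,\qquad q_{j\theta}\ge1-\rho\ \text{ for all }j,\theta,\qquad |s^Tq_D|\le2\sigma\sqrt p. \tag{14}$$

By a union bound and Hoeffding's inequality, it fails with probability at most $(2m+1)e^{-N\rho/\sigma}+2e^{-8}$. This is below $0.01$ for large $n$. We assume (14) from now on.

Every feasible $x$ has $|h^Tx|\le c\sqrt{l\epsilon}$. In view of (2), we solve $P(\tilde Q,q-\zeta h)$ for all $|\zeta|\le c\sqrt{l\epsilon}$. The driver targets become $q_D-\delta s$, where $\delta=\zeta\sqrt{\epsilon/(2p)}$. By (13), $|\delta|\le\sigma/\sqrt p$, and the ballast targets move by at most $\sigma$.

**The classifier.** Define $(w,b)$ by

$$\tau=\frac{e^Tq_D}p,\quad b=\frac{\bar a^Tq_D}p,\quad \alpha z_0=\frac{s^Tq_D}p-\delta,\quad y=4\Pi q_D,\quad \eta=q_A-b,$$

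$$z_j=\max_{\theta=\pm1}\big\{\theta z_{j-1}-2^{-j}t\tau+2(q_{j\theta}-q_A)\big\},\qquad 1\le j\le m. \tag{15}$$

All drivers meet their targets exactly, as does the anchor with the largest target. All anchors and folds have margins at least their targets. Equality can hold in group $(j,\theta)$ only if $\theta$ attains the maximum in (15), and it then holds for the point with the largest target.

Since $|b|\le\sigma$, the ballast margins are strictly below their targets. The shadow margins are $2-O(\sigma)$, strictly above theirs.

We have $1-\sigma\le\tau\le1$ and $|z_0|\le t/2\le t\tau$. Induction in (15) gives

$$|z_j|\le2^{-j}t\tau+2j\rho\le2^{1-j}t. \tag{16}$$

**The multipliers.** Let $x_D$ be the vector of driver multipliers, and let $X_A$ and $X_{j\theta}$ be the total multipliers of the groups. Put

$$X_j=X_{j,+}+X_{j,-},\qquad X_j'=X_{j,+}-X_{j,-},\qquad X_0=2\alpha s^Tx_D,\qquad X'_{m+1}=0 .$$

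Coordinates $0,\dots,m$ of the equation $w=V^Tx$ read

$$X_j=2w_j+X'_{j+1}. \tag{17}$$

From (16) and the definition of $\lambda_j$,

$$w_j-\sum_{i=j+1}^m|w_i|\ge2^{-j}t(8\tau-4)>0 .$$

Backward induction, using $|X'_{j+1}|\le X_{j+1}$, now shows that any nonnegative group totals satisfying (17) have

$$X_j>0\quad(0\le j\le m),\qquad \sum_jX_j=O(Lt). \tag{18}$$

The same induction constructs such totals. At each level, choose a maximizing $\theta$ in (15) and place all of $X_j$ on the point of that group with the largest target. These multipliers are less than $c$ by (13).

Give the ballast multiplier $c$ and the shadows multiplier $0$. The equation for $w_A$ is $X_A+\sum_{j\ge1}X_j=c\eta/4$. It determines $X_A\in(0,c)$, which we place on the anchor with the largest target.

The equations for $w_*$, $w_0$ and $y$, together with $a^Tx=0$, prescribe the four orthogonal components of $x_D$:

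$$e^Tx_D=\frac{pc\tau}2+O(L^2t^2),\qquad s^Tx_D=O(Lt/\alpha),$$

$$\Pi x_D=16\,\Pi q_D,\qquad \bar a^Tx_D=-\frac{c\eta}4 .$$

The entries of $\Pi q_D$ are $O(\sigma)$. By (13), every driver multiplier is therefore $c/2+o(c)$, which lies in $(0,c)$.

We have verified (1), so $(w,b)$ is optimal. It follows that every solution of the shifted problem has its ballast at $c$, satisfies (18), and uses group $(j,\theta)$ only if $\theta$ attains the maximum in (15).

### 4.4 The missing support vector

The approximate problem is the case $\zeta=0$. Almost surely, each group has a unique largest target and each maximum in (15) is attained by a unique sign $\theta_j$. The solution $\tilde x$ is then unique and has $p+1+m+B\le l$ support vectors. All other points have margins strictly above their targets.

Let $x$ be any solution of $P(Q,q)$. By (2), it solves the shifted problem with $\zeta=h^Tx$. Its ballast is at $c$, and $s^Tx_D>0$ by (18), so $\zeta\ge c\sqrt{\epsilon B/2}$. Since $B\ge l/3$,

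$$|z_0(\zeta)-z_0(0)|=\frac\delta\alpha\ge\frac{\epsilon ct\sqrt B}{12\sigma}\ge\frac{L^{5/4}\rho}{21}.$$

Suppose that every support vector of $x$ is also one of $\tilde x$. By (18), $x$ uses each group $(j,\theta_j)$. The same signs therefore attain the maxima in (15) at $\zeta$ and at $0$. As $\tau$ does not depend on $\zeta$, we obtain

$$|z_0(\zeta)-z_0(0)|=|z_m(\zeta)-z_m(0)|\le2^{2-m}t<256L\rho,$$

where we used (16). The last two displays contradict each other for large $n$. This proves the matching lower bound.

**Theorem 3** *For all sufficiently large $n$ and all parameters satisfying (12), there are $n$ labeled points in the unit ball of $\mathbf R^{k+1}$ with the following properties under the linear kernel. ICF with tolerance $\epsilon=L^4\epsilon_*$ returns a matrix $\tilde Q$ of rank $k$ and trace error $\epsilon$. With probability at least $0.99$ over $q$ uniform on $[1-\sigma,1]^n$, the approximate problem has at most $l$ support vectors, and every solution of the original problem has a support vector that is not among them. In particular, retraining on them does not reach the optimum.*

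## 5. Concluding Remarks

With uniformly jittered targets, and in the range (12), the largest trace tolerance that guarantees identification with probability $0.99$ lies between a constant times $\epsilon_*/(\ln n)^{5/4}$ and $L^4\epsilon_*$. Theorem 1 shows that random sampling of the training points is no substitute for the jitter.

The active set identified in Theorem 2 is that of the jittered problem. Theorem 3 concerns tolerances that must hold for all training sets, and a particular training set may allow a much larger one. We have not optimized constants or logarithmic factors.

The example uses the fact that the largest of $N$ uniform targets is within about $\sigma/N$ of one. Gaussian jitter lacks this property, and we do not know whether it permits a better power of $n$.
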